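# Selection of the Shapley Polygon under Weighted Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted stochastic fictitious play with forgetting rate $\gamma$ and noise level $\sigma$. Benaïm, Hofbauer and Hopkins showed that average play approaches the time average of the Shapley polygon (the TASP) in an iterated limit, for certain positive definite games with a unique equilibrium. We show that in every monocyclic game that has a Shapley polygon along its cycle, long run average play is almost surely within $C(\gamma+\sigma)$ of the TASP. This holds from every initial belief, for all choice rules that select a best reply with probability bounded away from zero. For logit choice in these games we also give a finite horizon bound. Under logit, probit and similar rules, the long run bound extends to any symmetric or asymmetric two player game with a regular Shapley polygon whose basin is dense. This includes Shapley's own games.

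*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Learning, Stochastic Fictitious Play, Best Response Dynamics, Shapley Polygon, TASP, Rates of Convergence.

## 1 Introduction

If learning does not lead to any equilibrium of a game, what should we expect to observe? Shapley (1964) showed that fictitious play can approach a cycle. Benaïm, Hofbauer and Hopkins (2005), henceforth BHH, turned this into a point prediction. When players discount the past, they go round the cycle without slowing down, so average play should settle near the time average of the Shapley polygon, the TASP. To justify the prediction, one must show that noisy play stays near the polygon and spends little time near any other recurrent set, in particular near the equilibria.

BHH's main stochastic result, their Proposition 8, does so under three hypotheses. The game is positive definite, its equilibrium is unique and fully mixed, and the polygon attracts every best response orbit that starts elsewhere. The forgetting rate $\gamma$ is sent to zero first and the noise second, and there is no error estimate. BHH note that their method cannot exclude saddlepoints, and they offer no general result for asymmetric games.

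In this paper we extend their theorem in three ways.

1. **All monocyclic games with a polygon.** Whenever a monocyclic game has a Shapley polygon along its cycle, long run average play is within $C(\gamma+\sigma)$ of the TASP, where $\sigma$ measures noise. The same bound holds for the whole distribution of beliefs. No assumption is made on definiteness, on the equilibria, on initial beliefs, or on the relative size of $\gamma$ and $\sigma$. Best replies need only be chosen with probability bounded away from zero (Corollary 1).

2. **A finite horizon.** In these games, under logit choice with noise $\lambda$, the expected error after $T$ periods is at most a constant times $\gamma+\lambda+(1+\lambda\log(1/\gamma))/(\gamma T)$ (Proposition 4).

3. **General games.** The long run bound holds in any two player game, symmetric or not, with a regular polygon whose basin is dense. Here the noise must satisfy a tail condition, which logit and probit do (Proposition 2 and Section 7).

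In two respects we assume more than BHH. We ask that the polygon be asymptotically stable with unique solutions on it, which we prove for monocyclic games and Shapley's games. Also, our conditions on choice do not cover every abstract perturbation function that BHH allow. In monocyclic games they cover all of BHH's random utility models and both perturbation functions that BHH name.

The general theory does not give these results. Roth and Sandholm (2013) and Bianchi, Hachem and Salim (2019) show that constant step approximations of a differential inclusion concentrate on its Birkhoff center, but that set contains every equilibrium. Results for a fixed smooth vector field, such as those of Benaïm (1998) and Fort and Pagès (1999), exclude certain unstable sets. We will see, however, that the perturbed equilibrium can be a sink. Bednarik and Hofbauer (2017) and Gaivão and Peixe (2019) describe the noiseless process in detail for cyclically symmetric Rock-Scissors-Paper. Biggar and Papadimitriou (2026), extending Krishna and Sjöström (1998), give a spectral test for the local stability of best response cycles. Our notion of regularity is a test of that kind, and our concern is the global behaviour of the random process.

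Several tools are borrowed. Comparing the costs of entering and leaving a basin goes back to Freidlin and Wentzell (1984). In games it is used by Ellison (2000), by Sandholm and Staudigl (2016), and, for discounted fictitious play at fixed noise, by Williams (2018). Our error estimate adapts the Poisson equation method (Benveniste et al., 1990). The finite horizon result compares a path with its time reversal, an idea from statistical physics (Crooks, 1999). It is a stochastic relative of the volume arguments used for replicator dynamics (Hofbauer and Sigmund, 1998).

## 2 An Overview: Saddles and Sinks

Three games show what has to be overcome:

$$
A_1=\begin{pmatrix}0&-3&-1&1\\1&0&-3&-1\\-1&1&0&-3\\-3&-1&1&0\end{pmatrix},\quad
RSPD=\begin{pmatrix}0&-3&1&0.1\\1&0&-3&0.1\\-3&1&0&0.1\\-0.1&-0.1&-0.1&0\end{pmatrix},\quad
A_2=\begin{pmatrix}0&-39&24\\72&0&-26\\-78&36&0\end{pmatrix}. \tag{1}
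$$

Game $A_1$ is BHH's Example 2. Six of its seven equilibria are saddles, and BHH leave open whether they carry weight in the long run.

Game $RSPD$ is BHH's proposal for an experimental test. Its equilibrium is $(1,1,1,17)/20$ and its TASP is $(1,1,1,0)/3$. The equilibrium is a saddle, so their Proposition 8 does not apply.

Game $A_2$ is a Rock-Scissors-Paper game with equilibrium $(1,2,3)/6$ and equilibrium payoff $-1$. This equilibrium is unstable under the best response dynamics. Yet with the perturbation function $\sum_i\log p_i$, the nearby perturbed equilibrium is linearly stable at every small noise level, as we check in the Appendix. No argument based on local instability can dispose of it.

In all three games, beliefs concentrate on the polygon as noise and forgetting vanish. The reason is that a long enough run of exact best replies leads to the polygon from anywhere. Leaving the polygon takes a comparable number of serious mistakes, which is far less likely.

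## 3 The Model

We use BHH's stochastic model. A single population plays a game with $N\times N$ payoff matrix $A$. Subtracting a constant from each column, we assume throughout that $a_{ii}=0$. Beliefs lie in the simplex $S^N$, whose vertices are $e_1,\dots,e_N$.

A *choice rule* is a measurable map $p:S^N\to S^N$. In period $t=0,1,\dots$, observed play $X_t$ equals $e_i$ with conditional probability $p_i(x_t)$, and

$$x_{t+1}=\delta x_t+\gamma X_t,\qquad \gamma=1-\delta\in(0,1). \tag{2}$$

Average play is $z_T=\frac1T\sum_{t<T}X_t$. Its difference from the average of $p(x_t)$ tends to zero almost surely.

Let $V(x)=\max_i(Ax)_i$. The *loss* of strategy $i$ is $g_i(x)=V(x)-(Ax)_i$, and $G$ denotes the largest possible loss. A choice with loss at least $r>0$ is an *$r$-mistake*. We describe a rule by

$$\varepsilon(r)=\sup_x\sum_{i:\,g_i(x)\ge r}p_i(x),\qquad \sigma=\int_0^\infty\varepsilon(r)\,dr,\qquad \kappa=\inf_x\sum_{i:\,g_i(x)=0}p_i(x). \tag{3}$$

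We call $\sigma$ the *noise level*. Note that $\varepsilon(r)\le\sigma/r$.

**Definition 1** *A class of rules **favours best replies** if $\kappa$ is bounded away from zero on the class. It has **comparable mistakes** if all choice probabilities are positive and, for every $r>0$, there is a $k\ge1$ such that $p_i(x)\ge\varepsilon(r)^k$ for all $i$, all $x$ and all rules in the class with sufficiently small $\sigma$.*

The usual rules, indexed by $\lambda>0$, fit as follows.

*Random utility.* The player maximises $(Ax)_i+\lambda\epsilon_i$, where the $\epsilon_i$ are i.i.d. with a continuous distribution. Then $\kappa\ge1/N$. With $\bar F(z)=\Pr(\epsilon_1-\epsilon_2\ge z)$, a union bound and Jensen's inequality give

$$\varepsilon(r)\le N\bar F(r/\lambda),\qquad p_i(x)\ge\bar F(G/\lambda)^{N-1}. \tag{4}$$

Thus $\sigma\to0$ as $\lambda\to0$, and $\sigma=O(\lambda)$ if the shocks have a finite mean. Mistakes are comparable if $\bar F(2z)\ge\bar F(z)^c>0$ for some $c$ and all large $z$. This tail condition holds for normal shocks, for power tails, and for the logit rule $p_i(x)\propto\exp((Ax)_i/\lambda)$.

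*Deterministic perturbations.* The player maximises $p\cdot Ax+\lambda v(p)$, where $v$ is strictly concave and steep at the boundary. As $v$ is bounded above, the expected loss tends to zero uniformly with $\lambda$, and so does $\sigma$. If $v$ is symmetric in the strategies, exchanging two probabilities shows that $\kappa\ge1/N$. For $v=\sum_i\log p_i$ we have $p_i=\lambda/(g_i+a)$ with $\lambda\le a\le N\lambda$. Here mistakes are comparable and $\sigma=O(\lambda\log(1/\lambda))$.

*Exact best replies.* With any measurable way of breaking ties, $\kappa=1$ and $\sigma=0$.

## 4 Results on the Best Response Dynamics

Let $b(x)$ be the set of mixed best replies to $x$. The best response dynamics are

$$\dot x\in b(x)-x. \tag{5}$$

A solution is *complete* if it is defined, with values in $S^N$, for all real times.

A *Shapley polygon* $\Gamma$ is a closed orbit of (5) with $M$ edges. On the $n$th edge, the pure strategy $s_n$ is played for a time $T_n$. Its period is $P=\sum_nT_n$. Let $\mu$ be the distribution of $x(t)$ when $t$ is uniform over one period. The TASP is

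$$\tilde x=\frac1P\sum_nT_ne_{s_n}=\int x\,d\mu(x).$$

We call $\Gamma$ *attracting* if it is asymptotically stable and the solution from each of its points is unique. Its *basin* $\mathcal B$ is the set of points from which every solution converges to $\Gamma$.

For $y\in\mathbf R^N$, with $n$ taken modulo $M$, put

$$\Delta_n(y)=(Ay)_{s_{n+1}}-(Ay)_{s_n},\qquad \Pi_ny=y-\frac{\Delta_n(y)}{\Delta_n(e_{s_n})}e_{s_n},\qquad L=\Pi_M\cdots\Pi_1. \tag{6}$$

In the coordinates $y=e^tx$, playing $s_n$ adds a multiple of $e_{s_n}$ to $y$. So $\Pi_n$ carries the state to the next switch, and $L$ carries it once round the cycle.

**Definition 2** *A Shapley polygon is **regular** if the following hold.*

*(R1) The only pure best reply inside edge $n$ is $s_n$. The only ones at its final vertex are $s_n$ and $s_{n+1}$. Both $\Delta_n(e_{s_n})$ and $\Delta_n(e_{s_{n+1}})$ are positive.*

*(R2) The eigenvalue $e^P$ of $L$ is simple, and all other eigenvalues have smaller modulus.*

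A regular polygon is attracting (Lemma 1). We will use one of two global conditions.

**(N)** $V<0$ along every complete solution that does not converge to $\Gamma$.

**(D)** The basin $\mathcal B$ is dense in $S^N$.

Both allow multiple equilibria and other cycles. Both hold for an attracting polygon under the hypotheses of BHH's Proposition 8. There, the only exceptional complete solution rests at the equilibrium $x^*$, and $V(x^*)=x^*\cdot Ax^*<0$ by positive definiteness.

**Definition 3** *A game whose off-diagonal entries are all nonzero has a **monocyclic core** $\{1,\dots,M\}$, $M\ge3$, if:*

1. *for $i,j\le M$, we have $a_{ij}>0$ exactly when $i\equiv j+1\pmod M$;*
2. *for each $j>M$, we have $a_{jk}<0$ for all $k<j$, and column $j$ has a positive entry.*

*The **value** of the core is $\max_{x\in S^M}\min_{i\le M}(Ax)_i$.*

The case $M=N$ gives the monocyclic games of Hofbauer (1995). The game $RSPD$ has a core with $M=3$.

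**Proposition 1** *For a game with a monocyclic core, the following are equivalent.*

*(i) The core has negative value.*

*(ii) Some $z\in S^M$ has $(Az)_i<0$ for all $i\le M$.*

*(iii) There is a Shapley polygon on which $1,\dots,M$ are played in turn.*

*When they hold, the polygon is regular and satisfies (N).*

Proof: In the Appendix. ∎

Existence and stability of the polygon were shown by Gaunersdorfer and Hofbauer (1995) for three strategies. BHH showed them for monocyclic games with a fully mixed equilibrium of negative payoff, which is a case of (ii). The additional fact that we need is (N), which controls all the exceptional solutions at once.

## 5 Average Play in the Long Run

We compare the empirical distribution of beliefs with $\mu$ in the Wasserstein distance,

$$W_T=\sup_f\Big|\frac1T\sum_{t<T}f(x_t)-\int f\,d\mu\Big|,$$

where $f$ ranges over 1-Lipschitz functions. Summing (2) shows that

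$$\|z_T-\tilde x\|\le W_T+\frac2{\gamma T}. \tag{7}$$

Our main result is the following.

**Proposition 2** *Let $\Gamma$ be an attracting Shapley polygon of any game, and fix a class of choice rules. Suppose that either*

*(a) (N) holds and the class favours best replies, or*

*(b) (D) holds and the class has comparable mistakes.*

*Then for every $\eta>0$, if $\gamma+\sigma$ is small enough, $\limsup_TW_T\le\eta$ almost surely from every initial belief.*

*If $\Gamma$ is regular, there is a constant $C$, depending only on the game and the class, such that for every $\gamma$, every rule in the class and every initial belief,*

$$\limsup_{T\to\infty}\|z_T-\tilde x\|\le\limsup_{T\to\infty}W_T\le C(\gamma+\sigma)\quad\text{almost surely}. \tag{8}$$

*The same bounds hold for the Wasserstein distance from $\mu$ to any invariant distribution of (2).*

Proof: In the Appendix. ∎

Combining this with Proposition 1 removes all hypotheses on the dynamics.

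**Corollary 1** *Suppose the game has a monocyclic core of negative value. Then (8) holds for every choice rule with $\kappa\ge\kappa_0>0$, and $C$ depends only on $A$ and $\kappa_0$. In particular, the error is $O(\gamma+\lambda)$ for random utility with integrable i.i.d. shocks, and $O(\gamma)$ for exact best replies.*

The corollary covers the three games in (1). Its last clause also strengthens BHH's deterministic Proposition 4, which concerns almost all initial conditions and gives no rate.

Neither term in the bound on $W_T$ can be replaced by one of smaller order, as $RSPD$ shows. First, let players choose uniformly with probability $\lambda\le1/2$ and play a best reply otherwise. Then $\sigma\le G\lambda$, while the fourth strategy has frequency at least $\lambda/4$.

Second, the three edges of the polygon take equal times $T_1$. Let $\delta=e^{-T_1/k}$, start at a vertex, and play exact best replies with ties going to the incoming strategy. Beliefs then visit only $3k$ points. Taking $f$ to be the distance to these points gives $W_T\ge c\gamma$.

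## 6 Logit Choice over a Finite Horizon

The proof of Proposition 2 allows an exponentially long wait before play reaches the polygon. For logit choice we can do much better. The key is an inequality that holds in every single population game.

**Proposition 3** *For every game with zero diagonal there is a constant $C$ such that, under logit choice with $\lambda\le1$ and $\gamma\le1/2$, for all $x_0$ and $T$,*

$$\lambda\log\mathbb E\exp\Big(-\frac\gamma\lambda\sum_{t<T}V(x_t)\Big)\le C\Big(1+\lambda\log\frac1\gamma+\lambda\gamma T\Big). \tag{9}$$

Proof: In the Appendix. ∎

Thus logit players cannot hold for long beliefs under which their best payoff is appreciably negative. Under (N), those are the beliefs they would need in order to stay away from the polygon.

**Proposition 4** *Let $\Gamma$ be a regular Shapley polygon satisfying (N), as in any game with a monocyclic core of negative value. There is a constant $C$, depending only on the game, such that under logit choice, for all $\gamma\in(0,1)$, $\lambda>0$, $T\ge1$ and $x_0$,*

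$$\mathbb E\|z_T-\tilde x\|+\mathbb EW_T\le C\Big(\gamma+\lambda+\frac{1+\lambda\log(1/\gamma)}{\gamma T}\Big). \tag{10}$$

Proof: In the Appendix. ∎

For example, $\gamma=\lambda=T^{-1/2}$ gives an error of order at most $T^{-1/2}$, even if beliefs start at an equilibrium.

## 7 Asymmetric Games

Now let two players choose independently given their beliefs, and update with the same $\gamma$. At the profile $(i,j)$, the row player earns $a_{ij}$ and the column player earns $b_{ji}$.

This is a special case of Section 3. Take the profiles as strategies, with payoff matrix $\hat A_{(i,j),(k,l)}=a_{il}+b_{jk}$ up to column constants. The state is the discounted frequency of profiles, and its marginals are the two players' beliefs. The loss of a profile is the sum of the two players' losses.

Suppose both players use the same random utility rule, satisfying the tail condition of Section 3. An $r$-mistake of the pair requires an $r/2$-mistake by one of them. So (4) shows that the joint rule has comparable mistakes. Proposition 2(b) therefore applies to asymmetric games, and it describes the *joint* distribution of play.

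We verify its hypotheses for the $3\times3$ games defined by

$$a_{jj}>a_{j+1,j}\ge a_{j+2,j},\qquad b_{i-1,i}>b_{ii}\ge b_{i+1,i}, \tag{11}$$

with indices modulo 3. These are Shapley's (1964) games, with some ties allowed. The stability of their cycle is his result.

**Proposition 5** *Under (11), the cycle $(i,i)\to(i,i-1)\to(i-1,i-1)\to\cdots$ carries a regular Shapley polygon of $\hat A$ with a dense basin. Hence, if both players use logit choice or both use probit choice, with the same noise $\lambda$, the long run frequencies of the nine profiles are almost surely within $C(\gamma+\lambda)$ of its TASP, from every initial belief.*

Proof: In the Appendix. ∎

**Example 1** *Let $a_{ii}=b_{i-1,i}=1$, with all other payoffs zero. This is BHH's Example 5. The TASP puts weight $1/6$ on each profile of the cycle. Each player's long run payoff is therefore $1/2+O(\gamma+\lambda)$, against $1/3$ in equilibrium.*

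## 8 Empirical Implications

Cason, Friedman and Hopkins (2010) tested the TASP in games of the $RSPD$ type. For the version in (1), Corollary 1 supplies the stochastic prediction behind such a test. Under logit or probit choice, the long run frequency of the fourth strategy is $O(\gamma+\lambda)$, whereas its equilibrium weight is $17/20$. For logit choice, (10) adds that the length of a session matters through $\gamma T$, the number of memory spans it contains, up to a logarithmic factor.

BHH were motivated by price dispersion. They show that the discrete Varian duopoly is positive definite (their Proposition 10), and report numerical evidence of a polygon that attracts most orbits. We do not prove that it does. We can nonetheless exclude all mixed equilibria of such games, including the saddles.

**Proposition 6** *In any positive definite game with zero diagonal, under logit choice,*

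$$\lim_{(\gamma,\lambda)\to(0,0)}\ \limsup_{T\to\infty}\ \sup_{x_0}\ \frac1T\sum_{t<T}\mathbb E|V(x_t)|=0.$$

*Every equilibrium that is not pure has $V<0$. It therefore has a neighbourhood in which the expected long run fraction of time tends to zero.*

Proof: In the Appendix. ∎

## 9 Conclusions

In monocyclic games, the existence of the Shapley polygon is by itself enough for weighted stochastic fictitious play to select it, provided the choice rule favours best replies. The error is at most linear in noise and forgetting, and under logit choice the selection is fast. In other games, a dense basin is enough when mistakes are comparable. Two questions remain open: the global dynamics of the Varian game, and the choice between several attracting polygons.

## Appendix

Constants $c,C>0$, and the meaning of "small", depend only on the game, the class of rules and objects already fixed. They never depend on $\gamma$, $T$, $x_0$ or the particular rule. We write $d(x)$ for the distance from $x$ to $\Gamma$.

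Write a solution of (5) as $\dot x=\beta-x$. At almost every time, $V$ and all payoffs are differentiable. If $j$ is a pure best reply at such a time, the nonnegative function $g_j(x(\cdot))$ vanishes there, so its derivative is zero. Hence, almost everywhere,

$$(A\beta)_j=\dot V+V=\beta\cdot A\beta\quad\text{for every pure best reply }j. \tag{12}$$

This use of $V$ follows Hofbauer (1995).

**Lemma 1** *A regular polygon is attracting. Moreover, there are a compact neighbourhood $K'$ of $\Gamma$, a multiple $\Theta$ of $P$ and a constant $\ell$ with the following properties. The solution $\Phi_sx$ from each $x\in K'$ is unique, $\Phi_s$ is $\ell$-Lipschitz on $K'$ for $0\le s\le\Theta$, and $d(\Phi_\Theta x)\le d(x)/2$ on $K'$.*

Proof: Extend (5) to the hyperplane $\sum_ix_i=1$. By (R1), near the end of edge $n$ only $s_n$ and $s_{n+1}$ can be best replies, and $\Delta_n$ increases strictly under any mixture of them. So solutions near $\Gamma$ are unique and cross the switching hyperplanes transversally. For bounded $s$ and $x$ near $\Gamma$, the map $\Phi_sx$ is thus a continuous selection from finitely many smooth maps, and is Lipschitz.

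The return map to $\{\Delta_M=0\}$ is $x\mapsto Lx/\sum_i(Lx)_i$. By (R2), its derivative at the vertex has spectral radius below one. A point $x$ near $\Gamma$ reaches this section within time $2P$, at distance at most $Cd(x)$ from the vertex. Therefore $d(\Phi_sx)\le Ce^{-cs}d(x)$ near $\Gamma$. Choose $\Theta$ large and then $K'$ small. ∎

The next lemma constructs polygons. Take a cycle of strategies $s_1,\dots,s_M$ with $\Delta_n(e_{s_n})>0$, and let $\Sigma_n=\{y:\Delta_{n-1}(y)=0\}$. For $y\in\Sigma_n$, call $\tau_n=-\Delta_n(y)/\Delta_n(e_{s_n})$ the *length* of run $n$.

**Lemma 2** *Suppose there are linear maps $\xi_n$ on $\Sigma_n$, whose coordinates we call gaps, and nonnegative matrices $Q_n$ without zero rows, both $M$-periodic in $n$, such that:*

1. *$\xi_{n+1}\Pi_n=Q_n\xi_n$, and $\tau_n$ is a positive multiple of the first gap;*
2. *$Q=Q_M\cdots Q_1$ is a positive matrix with Perron root $\rho>1$;*
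3. *some point of $\Sigma_1$ has positive gaps.*

*Then $\rho$ is a simple and strictly dominant eigenvalue of $L$. It has an eigenvector $\hat y\in S^N\cap\Sigma_1$ that is supported on the cycle and has positive gaps. For each $y\in\Sigma_1$ with positive gaps, $L^ky$ converges in direction to $\hat y$.*

Proof: By the Perron–Frobenius theorem, $\rho^{-k}Q^k\xi_1(y)\to\varphi(y)\hat\xi$. Here $\hat\xi>0$, and the linear function $\varphi$ is positive when the gaps are. So the length of run $n$ in circuit $k=0,1,\dots$, divided by $\rho^k$, tends to $\varphi(y)\hat\tau_n$ for some $\hat\tau_n>0$. Since $L^ky-y$ is the sum of the contributions of the first $k$ circuits,

$$\rho^{-k}L^ky\to\frac{\varphi(y)}{\rho-1}\sum_n\hat\tau_ne_{s_n}.$$

Thus $\rho^{-k}L^k$ converges on $\Sigma_1$, which contains the range of $L$, to a map of rank one. The limit has gaps $\varphi(y)\hat\xi$. All the claims follow. ∎

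**Proof of Proposition 1:** *(ii) implies (i).* Restrict $A$ to the core. Any nonzero $w\ge0$ with $Aw\ge0$ is strictly positive. Indeed, if $w_i=0$, then $(Aw)_{i+1}\ge0$ forces $w$ to be a multiple of $e_{i+1}$, and then $(Aw)_i<0$.

If the value were nonnegative, there would therefore be an $x>0$ with $Ax\ge0$. Put $a=\max_iz_i/x_i$. Then $w=ax-z\ge0$ has a zero coordinate and $Aw>0$, a contradiction.

*(iii) implies (ii).* On the polygon $\dot V=-V$, so $V=0$ by periodicity. Each payoff is then nonpositive. None vanishes identically, because off-diagonal entries are nonzero. Averaging over a period shows that $z=\tilde x$ satisfies (ii).

*(i) implies (iii) and regularity.* Take $s_n=n$, with core indices modulo $M$. On $\Sigma_n$, let the $k$th gap be $\xi^k=(Ay)_n-(Ay)_{n+k}$ for $1\le k\le M-2$, and set $\xi^{M-1}=0$. Then $\tau_n=\xi^1/a_{n+1,n}$, and the $k$th gap after the run is

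$$\xi^{k+1}+|a_{n+1+k,n}|\,\tau_n. \tag{13}$$

So $Q_n$ has a positive first column and ones on the superdiagonal. Any product of $M-2$ or more such matrices is positive.

Suppose $\rho\le1$. The Perron vector generates positive lengths $\tau_l$, $l\in\mathbf Z$, with $\tau_{l+M}=\rho\tau_l$. Unwinding (13) gives

$$\sum_{l=j+1-M}^{j-1}a_{jl}\tau_l=0\quad\text{for every }j.$$

Let $x=\sum_{l=1}^M\tau_le_l$. For $2\le j\le M+1$, we obtain $(Ax)_j$ from this sum by replacing $\tau_l$ with $\rho\tau_l$ for $l\le0$. Those terms have negative coefficients, so $(Ax)_j\ge0$. This contradicts (i). Hence $\rho>1$.

Now let a core strategy $i$ be the unique best reply at some point, as it is at $e_{i-1}$. While $i$ is played, $(Ay)_i$ is constant, $(Ay)_{i+1}$ rises, and all other payoffs fall. The solution thus reaches $\Sigma_{i+1}$ with positive gaps and with exactly two pure best replies. It crosses transversally, since $a_{i+1,i}>0>a_{i,i+1}$. By induction it is unique and follows the cycle forever.

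Lemma 2 now gives a closed orbit through $\hat y$, with $e^P=\rho$. On it the strategy in use earns zero, while strategies outside the core earn negative payoffs. Together with the positive gaps, this gives (R1), and Lemma 2 gives (R2). We have also shown that every point whose unique best reply lies in the core belongs to $\mathcal B$. In particular, the polygon in (iii) is unique.

*Condition (N).* Take a complete solution that does not converge to $\Gamma$. At a time when (12) holds, let $Z$ be the set of pure best replies and $\omega$ the common value in (12). If $|Z|=1$, then $\omega=0$. We claim that $\omega<0$ otherwise.

If $Z$ is the core, $\omega$ is at most its value. In any other case, $Z$ contains a $j$ with $a_{jk}<0$ for all other $k\in Z$. To find it, take the largest index if $Z$ is not contained in the core, and otherwise a strategy whose predecessor is not in $Z$. Then $\omega=(A\beta)_j\le0$, with equality only if $\beta=e_j$. In that event (12) would give $a_{kj}=0$ for another $k\in Z$. This proves the claim.

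Since $V$ is bounded, $V(x(0))=\int_{-\infty}^0e^t\omega(t)\,dt\le0$. Suppose equality holds. Then $V(x(t))=0$ for all $t\le0$, and for almost every $t<0$ the best reply is unique. It lies outside the core, because the solution is not in $\mathcal B$. If $M=N$, this is already a contradiction.

Otherwise, let $j>M$ be the largest strategy played on a set of negative times of positive measure. For $t<0$, the point $x(t)=\int_{-\infty}^te^{s-t}\beta(s)\,ds$ is supported on $\{1,\dots,j\}$. When $j$ is a best reply, $(Ax(t))_j=0$ forces $x(t)=e_j$. But $V(e_j)>0$, a contradiction. So $V(x(0))<0$, and (N) follows by shifting time. ∎

We turn to the random process. A *block of duration $\theta$* consists of $\lceil\theta/\gamma\rceil$ consecutive periods. It is *$r$-good* if it contains at most $r/\gamma$ $r$-mistakes. Fix $\theta$ and $r$. A union bound over the sets of periods with mistakes shows that, for small $\sigma$,

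$$\Pr(\text{the block is not $r$-good}\mid\text{past})\le2^{\lceil\theta/\gamma\rceil}\varepsilon(r)^{r/\gamma}\le\varepsilon(r)^{r/(2\gamma)}. \tag{14}$$

**Lemma 3** *Let $\gamma_k,r_k\to0$. For each $k$, take an $r_k$-good block of duration $\theta$ with step $\gamma_k$, and interpolate beliefs linearly with time step $\gamma_k$. Then a subsequence converges uniformly on $[0,\theta]$ to a solution of (5).*

Proof: The paths are uniformly Lipschitz. Along a subsequence they converge uniformly to some $x(\cdot)$, and the actions converge weak* to some $\beta(\cdot)$ with values in $S^N$. Then $\dot x=\beta-x$. The integrated loss on the $k$th block is at most $(\theta+1+G)r_k$. Hence $\int_0^\theta\sum_i\beta_ig_i(x)\,dt=0$, so $\beta\in b(x)$ almost everywhere. ∎

The same argument shows that solutions of (5) form a compact set under locally uniform convergence.

Let $\Gamma$ be attracting, and let $K$ be any compact neighbourhood of it. Choose a compact neighbourhood $K_0\subset\mathcal B$ of $\Gamma$ from which all solutions remain in the interior of $K$. Interiors are relative to $S^N$.

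**Lemma 4** *(i) The basin is open. For each compact $F\subset\mathcal B$ there are $\theta,r>0$ such that, for small $\gamma$, every $r$-good block of duration $\theta$ that starts in $F$ ends in $K_0$. For $F=K_0$, the block also stays in $K$.*

*(ii) Under (N) there is a $c>0$ with the following property. For every sufficiently large $\theta$ there is an $r>0$ such that, for small $\gamma$, the average of $V$ is at most $-c$ on every $r$-good block of duration $\theta$ that avoids $K_0$.*

Proof: (i) Take an open neighbourhood $K_1$ of $\Gamma$ from which all solutions remain in $\operatorname{int}K_0$. Suppose $x_k\to x\in\mathcal B$, and some solution from $x_k$ avoids $K_1$ until time $k$. A limit would be a solution from $x$ that never meets $K_1$, which is impossible. So $\mathcal B$ is open, and all solutions from $F$ lie in $\operatorname{int}K_0$ at some common time $\theta$. The claims about blocks follow from Lemma 3 by contradiction.

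(ii) The complete solutions that avoid $\operatorname{int}K_0$ form a compact, shift invariant set. By (N), $V\le-3c$ along them for some $c>0$. By compactness again, there is a $\theta'$ such that every solution avoiding $\operatorname{int}K_0$ on $[t-\theta',t+\theta']$ has $V(x(t))\le-2c$. For large $\theta$, a solution avoiding $\operatorname{int}K_0$ on $[0,\theta]$ therefore has average $V$ at most $-3c/2$. Apply Lemma 3. ∎

Let $H$ be the supremum, over initial beliefs, of the expected time to reach $K_0$. Let $O_T$ be the number of periods $t<T$ with $x_t\notin K$.

**Lemma 5** *In either case of Proposition 2, if $\gamma$ and $\sigma$ are small, then $H<\infty$ and $\mathbb EO_T\le H+Te^{-1/\gamma}$ for all $T$ and $x_0$.*

Proof: Take $\theta$ and $r\le G$ from Lemma 4(i) with $F=K_0$. Put $n_1=\lceil\theta/\gamma\rceil$ and $q=\varepsilon(r)^{r/(2\gamma)}$. Wait until beliefs reach $K_0$, then run successive blocks of $n_1$ periods. After a block that is not good, wait for $K_0$ again. Good blocks stay in $K$ and end in $K_0$. At most $T$ blocks start before period $T$, so (14) gives

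$$\mathbb EO_T\le H+Tq(n_1+H).$$

It remains to show that $H<\infty$ and $q(n_1+H)\le e^{-1/\gamma}$.

*Case (a).* If an exact best reply $i$ is played, then $V(x_{t+1})\ge(Ax_{t+1})_i=\delta V(x_t)$. On a block of duration $\theta_2$ consisting of exact best replies, the average of $V$ is therefore at least $-\max|V|/\theta_2$. Such a block is good for every $r$. By Lemma 4(ii), it must meet $K_0$ if $\theta_2$ is large.

With $n_2=\lceil\theta_2/\gamma\rceil$, such a block occurs with probability at least $\kappa^{n_2}$ from any belief. So $H\le n_2\kappa^{-n_2}\le e^{C/\gamma}$. Since $q\le(\sigma/r)^{r/(2\gamma)}$, the claim holds for small $\sigma$.

*Case (b).* Take $k$ from Definition 1 for this $r$, and put $\eta=r/(4k)$ and $n=\lfloor\eta/\gamma\rfloor$. Starting from $x$,

$$x_n=\delta^nx+\sum_{t<n}\gamma\delta^{n-1-t}X_t.$$

The weights are at most $\gamma$ and sum to $1-\delta^n$. By assigning consecutive stretches of periods to the different strategies, we can place $x_n$ within $C\gamma$ of any chosen point of the simplex $e^{-\eta}x+(1-e^{-\eta})S^N$.

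This simplex has nonempty interior. By (D), for each $x$ there is a $y\in S^N$ with $e^{-\eta}x+(1-e^{-\eta})y\in\mathcal B$. As $\mathcal B$ is open, the same $y$ serves, with room to spare, on a neighbourhood of $x$. A finite cover yields a compact $F\subset\mathcal B$ that, for small $\gamma$, can be reached from every $x$ by some sequence of $n$ actions.

That sequence has probability at least $\varepsilon(r)^{kn}\ge\varepsilon(r)^{r/(4\gamma)}>0$. From $F$, Lemma 4(i) and (14) bring beliefs to $K_0$ within $C/\gamma$ periods with probability at least $1/2$. Thus $H\le C\gamma^{-1}\varepsilon(r)^{-r/(4\gamma)}$, and

$$q(n_1+H)\le C\gamma^{-1}\varepsilon(r)^{r/(4\gamma)}\le e^{-1/\gamma}$$

for small $\sigma$. ∎

**Lemma 6** *Let $\Gamma$ be regular and $K$ a sufficiently small compact neighbourhood of it. For small $\gamma$ and $\sigma$, all $x_0$ and all $T\ge1/\gamma$,*

$$\mathbb EW_T\le C\Big(\gamma+\sigma+\frac1{\gamma T}+\frac{\mathbb EO_T}T\Big).$$

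Proof: Use the notation of Lemma 1, and take $K$ so small that solutions from $K$ remain in $K'$. Let $\bar\gamma=-\log\delta\in[\gamma,2\gamma]$. Call period $t$ *exact* if $x_t\in K$ and $x_{t+1}=\Phi_{\bar\gamma}x_t$. Let $I_T$ count the periods before $T$ that are not exact.

*Step 1: a pathwise bound.* Let $f$ be 1-Lipschitz with $\int f\,d\mu=0$. On $K'$ define

$$h(x)=\int_0^\Theta\Big[\Big(1-\frac s\Theta\Big)f(\Phi_sx)+2\ell\,d(\Phi_sx)\Big]ds.$$

This function is Lipschitz, with a constant independent of $f$. Its derivative along the flow at $x\in K'$ is

$$-f(x)+\frac1\Theta\int_0^\Theta f(\Phi_sx)\,ds+2\ell\big(d(\Phi_\Theta x)-d(x)\big).$$

The middle term vanishes on $\Gamma$, so it is at most $\ell d(x)$. The last term is at most $-\ell d(x)$. The derivative is therefore at most $-f(x)$.

Extend $h$ to $S^N$ with the same Lipschitz constant. Then $h(x_{t+1})-h(x_t)+\bar\gamma f(x_t)$ is at most $C\gamma^2$ in an exact period, and at most $C\gamma$ in any period. Summing, and taking the supremum over $f$, gives

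$$W_T\le C\Big(\gamma+\frac1{\gamma T}+\frac{I_T}T\Big). \tag{15}$$

*Step 2: near ties are infrequent.* Let $m(x)$ be the difference between the largest and second largest payoffs at $x$. Define a measure on $[0,\infty)$ by

$$\nu(\cdot)=\frac1T\sum_{t<T}\Pr\big(x_t\in K,\ m(x_t)\in\cdot\big).$$

We claim that

$$\nu[0,r]\le C(r+\gamma)\quad\text{for all }r\ge0. \tag{16}$$

By (R1), there is a ball $B_n$ around the final vertex of edge $n$ with two properties. On it, all strategies other than $s_n,s_{n+1}$ have loss at least some $r_0>0$. Also, playing either $s_n$ or $s_{n+1}$ there raises $\Delta_n$ by at least $c\gamma$. Let $B_n'$ be the concentric ball of half the radius.

On $\Gamma$, the function $m$ vanishes only at the vertices. So for small $K$ there is an $r_1\in(0,r_0)$ such that, whenever $x\in K$ and $m(x)\le r_1$, we have $x\in B_n'$ and $m(x)=|\Delta_n(x)|$ for some $n$. It suffices to prove (16) for $\gamma\le r\le r_1$.

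Let $\phi(z)=\int_0^ze^{-|s|/r}ds$, so that $|\phi|\le r$. One step changes $\Delta_n$ by at most $C\gamma\le Cr$, and over such an interval $\phi'$ varies by a bounded factor. Hence, for $x_t\in B_n$,

$$\mathbb E\big[\phi(\Delta_n(x_{t+1}))-\phi(\Delta_n(x_t))\mid x_t\big]\ge\gamma\big(c-C\varepsilon(r_0)\big)e^{-|\Delta_n(x_t)|/r}.$$

For small $\sigma$, the factor $c-C\varepsilon(r_0)$ is at least $c/2$.

Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to one on $B_n'$ and zero outside $B_n$. Put $\psi=\chi\cdot(\phi\circ\Delta_n)$. The change in $\chi$ alters $\psi$ by at most $C\gamma r$ in one step. So, at every belief,

$$\mathbb E[\psi(x_{t+1})-\psi(x_t)\mid x_t]\ge c\gamma\,\mathbf 1\{x_t\in B_n',\ |\Delta_n(x_t)|\le r\}-C\gamma r.$$

Sum over $t<T$ and over $n$. Since $|\psi|\le r$ and $\gamma T\ge1$, we obtain (16).

*Step 3: counting inexact periods.* Payoff differences change by at most $C_0\gamma$ during one step, for some constant $C_0$. A period is therefore exact if $x_t\in K$, $m(x_t)>C_0\gamma$ and the best reply is played. Thus

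$$\frac{\mathbb EI_T}T\le\frac{\mathbb EO_T}T+\nu[0,C_0\gamma]+\int_{(0,\infty)}\varepsilon\,d\nu.$$

Let $r(s)=\sup\{r:\varepsilon(r)>s\}$, taken as zero if the set is empty. As $\varepsilon$ is nonincreasing, $\int_0^1r(s)\,ds=\sigma$. By (16),

$$\int_{(0,\infty)}\varepsilon\,d\nu\le\int_0^1\nu[0,r(s)]\,ds\le C(\sigma+\gamma).$$

Substitute these bounds in (15). ∎

**Proof of Proposition 2:** Put $w_n=\sup_{x_0}\mathbb EW_n$. Cut time into stretches of $n$ periods. By convexity, $W_{kn}$ is at most the average of the distances computed on the first $k$ stretches. Each of these is bounded and has conditional mean at most $w_n$. The strong law for bounded martingale differences gives $\limsup_TW_T\le w_n$ almost surely. By convexity again, every invariant distribution is within $w_n$ of $\mu$. It is therefore enough to bound $\inf_nw_n$.

If $\Gamma$ is regular, Lemmas 5 and 6 give $\inf_nw_n\le C(\gamma+\sigma)$ for small $\gamma$ and $\sigma$. For other values the bound follows from $W_T\le2$ on enlarging $C$. Together with (7), this proves (8).

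If $\Gamma$ is only attracting, fix $\eta>0$. By Lemma 3 and uniqueness of solutions on $\Gamma$, there are $K$ and $r$ with the following property. For small $\gamma$, each $r$-good block of duration $P$ that starts in $K$ has an empirical distribution within $\eta/2$ of $\mu$.

Average over the blocks that start at $t=0,\dots,T-1$. This reproduces the empirical distribution up to $T$, with an error of at most $C/(\gamma T)$. By (14),

$$\mathbb EW_T\le\frac\eta2+2\frac{\mathbb EO_T}T+2\varepsilon(r)^{r/(2\gamma)}+\frac C{\gamma T}.$$

Lemma 5 now gives $\inf_nw_n\le\eta$ for small $\gamma$ and $\sigma$. ∎

**Proof of Proposition 3:** Let $U(x)=\lambda\log\sum_j\exp((Ax)_j/\lambda)$, so that $\lambda\log p_i(x)=(Ax)_i-U(x)$. These formulas make sense on the whole hyperplane $\sum_ix_i=1$. The function $U$ is Lipschitz, uniformly in $\lambda$.

An initial belief $x$ and a word $w=(i_0,\dots,i_{T-1})$ determine a path $x_0,\dots,x_T$. Define

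$$\pi(w\mid x)=\prod_{t<T}p_{i_t}(x_t),\qquad\bar\pi(w\mid x)=\prod_{t<T}p_{i_t}(x_{t+1}),\qquad Y(x)=\sum_w\bar\pi(w\mid x).$$

The first product is the probability of the word. Since $a_{ii}=0$, we have $(Ax_{t+1})_{i_t}=\delta(Ax_t)_{i_t}$. The terms in $U$ telescope, so

$$\lambda\log\frac{\bar\pi}{\pi}=-\gamma\sum_{t<T}(Ax_t)_{i_t}-U(x_T)+U(x_0)\ge-\gamma\sum_{t<T}V(x_t)-C.$$

The expectation in (9) is therefore at most $e^{C/\lambda}Y(x_0)$.

We first bound $Y$ on average. For fixed $w$, the map $x\mapsto x_T$ is affine, has Jacobian $\delta^{(N-1)T}$, and sends $S^N$ into itself. Change variables to $x_T$ and enlarge the domain of integration to $S^N$. Given $x_T$, the point $x_{t+1}$ depends only on $i_{t+1},\dots,i_{T-1}$. Summing $\bar\pi$ over $i_0$, then over $i_1$, and so on, gives exactly one. Hence

$$\int_{S^N}Y(x)\,dx\le\delta^{-(N-1)T}\operatorname{vol}(S^N).$$

Next let $x'$ lie in the simplex $x_0+\gamma\lambda(S^N-x_0)\subset S^N$. Under the same word, the paths from $x'$ and $x_0$ are at most $2\gamma\lambda\delta^t$ apart in period $t$. As $\log p_i$ is $(C/\lambda)$-Lipschitz,

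$$|\log\bar\pi(w\mid x')-\log\bar\pi(w\mid x_0)|\le C\gamma\sum_t\delta^t\le C.$$

So $Y\ge e^{-C}Y(x_0)$ on a set of volume $(\gamma\lambda)^{N-1}\operatorname{vol}(S^N)$. It follows that

$$Y(x_0)\le e^C(\gamma\lambda)^{-(N-1)}\delta^{-(N-1)T}.$$

Take logarithms, and use $\lambda\log(1/\lambda)\le1$ and $-\log\delta\le2\gamma$. ∎

**Proof of Proposition 4:** We may assume that $\gamma$ and $\lambda$ are small and that $T\ge1/\gamma$, since otherwise (10) holds on enlarging $C$. For logit choice, $\kappa\ge1/N$ and $\sigma\le N\lambda$. By (7) and Lemmas 5 and 6, it suffices to prove that $H\le C\Lambda/\gamma$, where $\Lambda=1+\lambda\log(1/\gamma)$.

Take $c,\theta,r$ from Lemma 4(ii). Consider $k=\lceil C'\Lambda\rceil$ consecutive blocks of duration $\theta$, making $n$ periods in all. If they are all $r$-good and avoid $K_0$, then $-\gamma\sum_{t<n}V(x_t)\ge c\gamma n$. By (9) and Markov's inequality, this has probability at most

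$$\exp\Big(-\frac{c\gamma n-C\Lambda-C\lambda\gamma n}{\lambda}\Big).$$

As $\gamma n\ge C'\theta\Lambda$, this is at most $1/4$ when $C\lambda\le c/2$ and $C'$ is large.

By (14), the probability that some block is not good is at most $k\,\varepsilon(r)^{r/(2\gamma)}$. This too is at most $1/4$ for small $\gamma$ and $\lambda$. From any belief, $K_0$ is thus reached within $n$ periods with probability at least $1/2$. Hence $H\le2n\le C\Lambda/\gamma$. ∎

**Proof of Proposition 5:** Let $s_1,\dots,s_6$ be the profiles of the cycle. The players switch alternately. A player's payoff differences depend only on the opponent's strategy, so

$$c_n:=\Delta_n(e_{s_n})=\Delta_n(e_{s_{n+1}})>0.$$

At the start of run $n$ we use three gaps. Each is the payoff of a player's current strategy minus that of an alternative. In order, they are:

1. the gap of the player who switches next, to her next strategy;
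2. the gap of the player who has just switched, to his next strategy;
3. the gap of the player who switches next, to her remaining strategy.

By (11), during the run the first gap falls at rate $c_n$. The second grows at a rate $\alpha_n>0$, and the third at a rate $\alpha_n'\ge0$. The gap to the strategy just abandoned grows from zero at rate $c_{n-1}$. The roles are then exchanged, so

$$Q_n=\begin{pmatrix}\alpha_n/c_n&1&0\\ \alpha_n'/c_n&0&1\\ c_{n-1}/c_n&0&0\end{pmatrix}.$$

Any product of four or more such matrices is positive. Also $\det Q_n=c_{n-1}/c_n$, so $\det Q=1$. The Perron root strictly dominates the other two eigenvalues, and therefore exceeds one.

Suppose a profile of the cycle is the unique best reply at some point. The rates above show that the solution is unique and follows the cycle with positive gaps. Such points exist, since each strategy is the unique best reply to some strategy of the opponent. Lemma 2 gives a regular polygon whose basin contains all these points.

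Now suppose the unique best reply is one of the other three profiles, $(i,i+1)$. Consider the four gaps, two for each player. No two of them are proportional on the simplex. For gaps of different players, this is because they are nonconstant functions of different marginals. For gaps of the same player, proportionality would make one payoff a convex combination of the other two, so that its strategy was never a unique best reply.

By (11), some gap closes in finite time. Outside finitely many hyperplanes of initial points, exactly one closes first. The crossing is transversal, and it changes one player's strategy. Any such change from $(i,i+1)$ gives a profile of the cycle. This proves (D), and the rest follows from Proposition 2(b). ∎

**Proof of Proposition 6:** For $\beta\in S^N$,

$$-\beta\cdot A\beta=\sum_i\beta_i\,(e_i-\beta)\cdot A(e_i-\beta)\ge0,$$

with strict inequality unless $\beta$ is pure. This gives the claim about equilibria. By (12), it also gives $\dot V\le-V$ along every solution of (5).

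Fix $\eta>0$, and choose $\theta$ with $e^{-\theta}\max|V|<\eta$. By Lemma 3 there is an $r$ such that, for small $\gamma$, every $r$-good block of duration $\theta$ ends with $V\le\eta$. By (14), for small $\gamma$ and $\lambda$, we have $\mathbb E\max(V(x_t),0)\le2\eta$ for all $t\ge\lceil\theta/\gamma\rceil$.

On the other hand, (9) and Jensen's inequality give

$$-\frac1T\sum_{t<T}\mathbb EV(x_t)\le C\lambda+C\,\frac{1+\lambda\log(1/\gamma)}{\gamma T}.$$

Since $|V|=2\max(V,0)-V$, the upper limit over $T$ in the statement is at most $4\eta+C\lambda$. ∎

**The sink in game $A_2$:** In the basis $e_1-e_3,\ e_2-e_3$, the bilinear form of $A_2$ on the tangent plane has matrix $\begin{pmatrix}54&-99\\176&-10\end{pmatrix}$, whose determinant is positive. For $v=\sum_i\log p_i$, the implicit function theorem therefore gives perturbed equilibria $\hat x_\lambda\to(1,2,3)/6$.

The Jacobian of $p(x)-x$ at $\hat x_\lambda$ is $\lambda^{-1}DA_2-I$, where

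$$D=\operatorname{diag}(w)-\frac{ww^{\mathsf T}}{\sum_iw_i},\qquad w_i=\hat x_{\lambda,i}^2.$$

The matrix $D$ is positive definite on the tangent plane, so $DA_2$ has positive determinant there. Its trace is $-w\cdot A_2w/\sum_iw_i$. In the limit, $w$ is proportional to $(1,4,9)$, and $(1,4,9)\cdot A_2(1,4,9)=6>0$. For small $\lambda$, both eigenvalues therefore have negative real part.
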